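# The price of closed-loop hidden variables in PAC-Bayes classification

Claude

*Autonomous unpublished manuscript*

**Abstract** A classifier built on the hidden variables of a generative model can also steer the inference of those variables. Li et al. (2015) close this loop by tilting the hidden-variable posterior with the classifier's average loss, at an inverse temperature $\beta$. Their PAC-Bayes bounds charge the classifier's KL divergence once or twice and add a divergence for the hidden variable, but they are proved for a hidden variable drawn independently of the input. We determine the charge when the loop is closed, for a fixed generative model, losses in $[0,1]$ and $\beta\ge2$. The optimal coefficient of the classifier's divergence has order $\beta^2$ for the risk and order $\beta$ for the training objective. The lower bounds use Gaussian posteriors over linear classifiers. The upper bounds hold for all priors, posteriors and hidden spaces, with no logarithm in the coefficient. For the objective on $m$ examples with empirical hidden divergence at most $\kappa\ge1$, a coefficient of order $\kappa+\ln m$ also suffices, and order $\min\{\beta,\kappa\}$ is necessary. The two divergences therefore multiply. When $\beta$ is proportional to $m$, as in the original algorithm, the risk can exceed its empirical value by a constant while both divergences are at most one.

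**Keywords** PAC-Bayes generalization bound · Stochastic feature mapping · Lower bound · Free energy · Chaining

## 1 Introduction

Generative models describe data through hidden variables, such as mixture components, topics or state sequences, which can then serve as features for a discriminative classifier (Jaakkola and Haussler 1999). Usually the hidden variables are inferred first and the classifier has no influence on them. The stochastic feature mapping of Li et al. (2015) adds feedback: for each example, it favors hidden values on which the current posterior over classifiers does well.

Li et al. derive this method from a PAC-Bayes bound with complexity term

$$\frac1m\Big(\alpha\,\mathrm{KL}(Q\|P)+\kappa+\ln\frac{m+1}{\delta}\Big),\qquad \alpha\in\{1,2\}. \tag{1}$$

Here $Q$ and $P$ are the posterior and prior over classifiers, and $\kappa$ is the average divergence of the hidden-variable posteriors from those of the generative model. Their Theorems 1–3 concern a hidden variable drawn from a marginal distribution that ignores the input. Their algorithms instead draw it from a distribution that depends on both the input and $Q$. We ask how far the theorems can be extended to that case.

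The paper makes three contributions, all for a generative model fixed before the sample is drawn and for losses in $[0,1]$.

1. For the risk of the closed-loop classifier, the best coefficient $\alpha$ has order $\beta^2$ when $\beta\ge2$. The lower bound needs only two hidden values, and the upper bound allows infinitely many.
2. For the training objective, which is a free energy, the best coefficient has order $\beta$ when $\beta\ge2$.
3. For the objective, the hidden divergence enters as a factor. With $\kappa\ge1$ bounding its empirical value, the coefficient is at least of order $\min\{\beta,\kappa\}$ and at most of order $\min\{\beta,\kappa+\ln m\}$. These orders agree when $\kappa\ge\min\{\beta,\ln m\}$.

Section 2 reviews related works and Sect. 3 defines the model. Section 4 gives the lower bounds and Sect. 5 the upper bounds. Sections 6 and 7 discuss them and conclude. Proofs are in the Appendix, and Table 1 lists the notation. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

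**Table 1** Notation

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $z=(x,y)$ | Example | $h$ | Hidden variable |
| $D$, $S$ | Distribution, sample of size $m$ | $\pi_x$ | Generative posterior of $h$ |
| $P$, $Q$ | Prior, posterior over classifiers | $q_Q$ | Closed-loop posterior of $h$ |
| $\psi$ | Loss that is fed back | $\ell$ | Loss that is evaluated |
| $r_Q$ | Closed-loop risk | $F_Q$ | Free energy |
| $\kappa_Q$ | Hidden divergence | $\Phi$ | Standard Gaussian upper tail |

## 2 Related works

### 2.1 Pooling over hidden variables

Taking a maximum over $N$ hidden values can multiply the sample complexity by $\ln N$. Sabato and Tishby (2012) show this for multiple-instance learning and Vardi et al. (2022) for max pooling. The construction in our Theorem 2 adapts their idea.

Upper bounds obtained from supremum-norm covers carry logarithms of both $N$ and $m$ (Lei et al. 2019; Vardi et al. 2022; Attias and Kontorovich 2024). So does the $k$-means bound of Appert and Catoni (2021), proved by PAC-Bayesian chaining with Gaussian perturbations. Recent work sharpens such estimates for hypergraph sparsification (Liu and Zhang 2026) and for $k$-means (arXiv:2612.45100). These works treat finitely many hidden values. Our upper bounds assume neither a finite hidden space nor a norm on the classifiers.

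### 2.2 PAC-Bayes bounds for nonlinear losses

A polynomial in the posterior mean of a loss is a linear loss on tuples of classifiers (Lacasse et al. 2006; Germain et al. 2006). This explains the value $\alpha=2$ in (1). Other functions can be approximated by sampling $n$ classifiers from $Q$ (Schapire et al. 1998; Langford et al. 2001). For the closed-loop risk, one such sample has bias of order $\beta^2/n$ and costs $\sqrt{n\,\mathrm{KL}/m}$, which gives only a cube-root rate. We combine sampling with the antithetic differences of multilevel Monte Carlo (Giles 2015; Blanchet and Glynn 2015) and a PAC-Bayes–Bernstein inequality (Seldin et al. 2012).

Our last theorem uses chaining with mutual information (Asadi et al. 2018), the selection argument of Russo and Zou (2016), and offset symmetrization (Liang et al. 2015). The idea of spending one complexity budget across all scales comes from Talagrand's ellipsoid theorem (Talagrand 2014). We implement it for an arbitrary prior through the information shared by two batches of posterior draws. To our knowledge, the matching orders below have not been obtained before.

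## 3 Closed-loop inference of hidden variables

### 3.1 Formulation

Let $S=(z_1,\dots,z_m)$ be drawn independently from $D$, with labels in $\{-1,+1\}$. Fix in advance a kernel $\pi_x(dh)$, a space of classifiers $f(x,h)$ and a prior $P$ on that space. All spaces are standard Borel, and the suprema below are assumed measurable.

A *loss* is a measurable function $\ell(f_1,f_2,z,h)\in[0,1]$. We write $\ell_Q(z,h)$ for its mean over independent $f_1,f_2\sim Q$. With $W=\Pr_{f\sim Q}[f(x,h)\ne y]$, the three losses of Li et al. have means

$$R=W\ \text{(error)},\qquad e=W^2\ \text{(joint error)},\qquad d=2W(1-W)\ \text{(disagreement)}.$$

They satisfy $R=e+d/2$, and $d$ does not depend on the label.

Given losses $\psi,\ell$ and $\beta>0$, define

$$q_Q(dh\mid z)\propto e^{-\beta\psi_Q(z,h)}\pi_x(dh),\qquad r_Q(z)=\int \ell_Q(z,h)\,q_Q(dh\mid z), \tag{2}$$

$$F_Q(z)=-\frac1\beta\ln\int e^{-\beta\psi_Q(z,h)}\pi_x(dh)=\min_q\Big\{\int\psi_Q\,dq+\frac1\beta\mathrm{KL}(q\|\pi_x)\Big\}. \tag{3}$$

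The minimum is attained at $q_Q(\cdot\mid z)$, and $\kappa_Q(z)$ denotes its divergence from $\pi_x$. Both $r_Q$ and $F_Q$ lie in $[0,1]$. For $A\in\{r,F,\kappa\}$, we write $A_D(Q)$ and $A_S(Q)$ for the means of $A_Q(z)$ over $D$ and $S$.

Li et al. classify with (2), taking $\psi=d$ and $\beta=\tilde m_\lambda/2$ (their Eq. 18). Then $\ell=R$ gives the Gibbs risk of the deployed classifier. When all examples are labeled, their E-step solves (3) with $\psi=R$ and $\beta=\tilde m_\lambda$, leaving the objective $F_S(Q)$ plus a weight penalty. Their default parameters give $\tilde m_\lambda\approx1.2\,m$ in this case.

By a *Gaussian linear model* we mean classifiers $\mathrm{sign}(w\cdot\phi(x,h))$ with $\|\phi\|=1$, prior $N(0,I)$ and posteriors $N(u,I)$. In such a model

$$W=\Phi(y\,u\cdot\phi(x,h)),\qquad \mathrm{KL}(Q\|P)=\tfrac12\|u\|^2 .$$

### 3.2 An illustrative example

Let $\beta\ge2$ and $\psi=d$. Take inputs $x\in\{1,\dots,k\}$ and let $\pi_x$ be uniform on $\{-1,+1\}$. For orthonormal vectors $\mathbf e_0,\dots,\mathbf e_k$ and signs $s_1,\dots,s_k$, put

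$$\phi(x,h)=\frac{h\,\mathbf e_0+\mathbf e_x}{\sqrt2},\qquad u=\mathbf e_0+\frac1\beta\sum_x s_x\mathbf e_x .$$

The score $s_x\,u\cdot\phi(x,h)$ equals $t_+$ for $h=s_x$ and $-t_-$ for $h=-s_x$, where $t_\pm=(1\pm1/\beta)/\sqrt2$. Let $q_\pm$ be the closed-loop probabilities of these two hidden values.

Both $t_+$ and $t_-$ lie in $[1/3,4/3]$, where the derivative of $2\Phi(t)\Phi(-t)$ is at most $-c$. Since $t_+-t_-=\sqrt2/\beta$, we get $\ln(q_+/q_-)\ge c$. The classifier therefore outputs $s_x$ with probability $\frac12+\gamma$, where

$$\gamma=q_+\big(\tfrac12-\Phi(t_+)\big)-q_-\big(\tfrac12-\Phi(t_-)\big)\ge(q_+-q_-)\big(\tfrac12-\Phi(t_-)\big)\ge c. \tag{4}$$

The number $\gamma$ is the same for every $x$. Feedback thus lets the classifier store one label, with constant advantage, for a divergence of only $1/(2\beta^2)$.

## 4 Lower bounds for the closed loop

The *problem* in this section is to make the generalization gap large while both divergences stay small. The *method* is to store random signs in the choice of the hidden variable.

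### 4.1 Lower bound for the classification risk

**Theorem 1** *Let $\beta\ge2$, $K\ge1$, $m\ge1$, $\psi=d$ and $\ell=R$. There are a distribution $D$ and a Gaussian linear model with two hidden values, satisfying $\kappa_Q(z)\le\ln2$ for all $Q,z$, such that with probability at least $1/16$ some $Q=N(u,I)$ has $\mathrm{KL}(Q\|P)\le K$ and*

$$r_D(Q)-r_S(Q)\ge c\min\Big\{1,\sqrt{\beta^2K/m}\Big\}.$$

**Remarks** The same label-free rule infers $h$ on the sample and on new data, so the gap does not come from using labels in the E-step. Unlabeled data do not remove it either. In the construction the closed-loop disagreement is the same at every input, so the semi-supervised estimate $e+d/2$ of Li et al. equals $r_S(Q)$ for any unlabeled sample.

### 4.2 Lower bound for the objective function

**Theorem 2** *Let $\beta\ge2$, $K\ge1$, $\kappa\ge1$ and $m\ge1$, and let $\psi$ be any convex combination of $R$, $e$ and $d$. There are a distribution $D$ and a Gaussian linear model, satisfying $\kappa_Q(z)\le\kappa$ for all $Q,z$, such that with probability at least $1/16$ some $Q=N(u,I)$ has $\mathrm{KL}(Q\|P)\le K$ and*

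$$F_D(Q)-F_S(Q)\ge c\min\Big\{1,\sqrt{\min\{\beta,\kappa\}\,K/m}\Big\}.$$

**Remarks** Suppose that, for a fixed $\beta\ge2$ and $\delta=0.05$, the gap is always at most $C$ times the square root of (1), with some $\alpha$ independent of $m$. Taking $K=m/\beta^2$ in Theorem 1 and letting $m\to\infty$ forces $\alpha\ge c\beta^2$ for the risk. Taking $\kappa=\beta$ and $K=m/\beta$ in Theorem 2 forces $\alpha\ge c\beta$ for the objective.

## 5 Matching generalization bounds

The *problem* here is that $r_Q$ and $F_Q$ are nonlinear in $Q$ and involve every hidden value at once. The *method* is to approximate $Q$ by batches of draws of increasing size, measuring errors under $q_Q$ instead of uniformly over $h$.

### 5.1 Bounds in terms of the inverse temperature

Draw independent quadruples $g_1,\dots,g_n\sim Q^{\otimes4}$. Estimate $\ell_Q$ by averaging over their first two coordinates, and $\psi_Q$ by averaging over their last two. For $A\in\{r,F\}$, let $\hat A_n(z)$ be the result of inserting these estimates into (2) or (3).

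**Lemma 1** *Let $(A,\alpha)$ be $(r,1+\beta^2)$ or $(F,1+\beta)$. For each $Q$ and $z$ there is a function $\xi$ with $\mathrm E\,\xi(g_1)=0$ such that, for all $n\ge\alpha$, the remainder $\rho_n=\hat A_n(z)-A_Q(z)-\frac1n\sum_s\xi(g_s)$ satisfies*

$$|\mathrm E\rho_n|\le C\,\frac\alpha n\,A_Q(z),\qquad \mathrm E\rho_n^2\le C\Big(\frac\alpha n\Big)^2A_Q(z).$$

The linear term cancels when a batch is compared with its two halves. This leads to the following bound.

**Theorem 3** *Fix any $D,\pi,P$, any losses $\ell,\psi$, any $\beta>0$ and $\delta\in(0,1)$. Let $(A,\alpha)$ be $(r,1+\beta^2)$ or $(F,1+\beta)$. With probability at least $1-\delta$, every posterior $Q$ satisfies*

$$A_D(Q)-A_S(Q)\le C\sqrt{\frac{A_D(Q)}m\Big(\alpha\,\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta\Big)} .$$

The semi-supervised bound of Li et al. now extends to the closed-loop classifier. Let $\psi=d$, and write $r^R,r^e,r^d$ for the closed-loop risks of the three losses. Suppose that only the first $m_l$ examples, forming $S_l$, are labeled.

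**Corollary 1** *Put $\varepsilon_n=\frac Cn\big((1+\beta^2)\mathrm{KL}(Q\|P)+\ln\frac{2(n+1)}\delta\big)$. With probability at least $1-\delta$, for all $Q$ and all $\lambda_l,\lambda_u>1/2$,*

$$r^R_D(Q)\le\frac{r^e_{S_l}(Q)+\lambda_l\varepsilon_{m_l}}{1-\frac1{2\lambda_l}}+\frac12\cdot\frac{r^d_S(Q)+\lambda_u\varepsilon_m}{1-\frac1{2\lambda_u}} .$$

### 5.2 A bound in terms of the hidden divergence

Theorem 3 is uninformative when $\beta$ has order $m$ and $\mathrm{KL}(Q\|P)\ge1$. By Theorem 1, a small hidden divergence cannot rescue the risk in that regime. It does rescue the objective.

**Lemma 2** *Fix $z_1,\dots,z_m$, a loss $\psi$, $\beta>0$ and $K\ge1$. Let $\sigma$ be uniform on $\{-1,+1\}^m$. For each $\sigma$ choose a posterior $Q_\sigma$ with $\mathrm{KL}(Q_\sigma\|P)\le K$, and put $\bar\kappa=\mathrm E\,\kappa_S(Q_\sigma)$. Then*

$$\mathrm E\,\frac1m\sum_i\sigma_iF_{Q_\sigma}(z_i)\le C\sqrt{\frac{K(\bar\kappa+\ln(m+1))}m}.$$

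**Theorem 4** *Fix any $D,\pi,P$, any loss $\psi$, any $\beta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior $Q$ satisfies*

$$F_D(Q)-F_S(Q)\le C\sqrt{\frac{\big(1+\mathrm{KL}(Q\|P)\big)\big(\kappa_S(Q)+\ln(m+1)\big)+\ln\frac1\delta}m}.$$

**Remarks** The quantity $\kappa_S(Q)$ is the empirical term in Eq. (15) of Li et al. The bound has no other dependence on $\beta$.

With $N$ equally likely hidden values and $\beta\to\infty$, Lemma 2 bounds the Rademacher complexity of $\{\min_h\psi_Q:\mathrm{KL}(Q\|P)\le K\}$ by $C\sqrt{K(\ln N+\ln(m+1))/m}$. This holds for every prior. The two logarithms are added, whereas covering arguments multiply them.

## 6 Discussions

### 6.1 Strength of the feedback

Let $m\to\infty$ with $K\ge1$ and $\beta\ge2$. By Theorems 1–3, the worst-case gap over $\{\mathrm{KL}(Q\|P)\le K\}$ vanishes for the risk exactly when $\beta^2K/m\to0$. For the objective it vanishes exactly when $\beta K/m\to0$. Between these thresholds the objective generalizes but the classifier need not. With $K=1$ and $\beta$ proportional to $m$, Theorem 1 gives a constant gap although (1) tends to zero.

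### 6.2 Scope

Our results do not contradict the theorems of Li et al. for an input-independent hidden variable. The lower bounds use constructed features and make no claim about particular data sets. The upper bounds do not cover refitting the generative model on the same sample, and their constants are not optimized. When $\kappa<\min\{\beta,\ln m\}$, our bounds on the objective need not match, and we do not know whether the term $\ln(m+1)$ in Theorem 4 can be removed for all priors.

## 7 Conclusions

For a fixed generative model and bounded losses, closing the loop at inverse temperature $\beta\ge2$ multiplies the PAC-Bayes divergence by order $\beta^2$ for the risk and by order $\beta$ for the objective. Neither order can be improved. For the objective, the hidden divergence can replace $\beta$ up to an additive $\ln m$, but it remains a multiplier of the classifier's divergence.

## Appendix

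We use the Donsker–Varadhan inequality $\mathrm E_\nu X\le\mathrm{KL}(\nu\|\mu)+\ln\mathrm E_\mu e^X$ and standard properties of mutual information $I$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

### An inequality for Theorems 1 and 2

Place $m$ independent uniform signs independently and uniformly into $k\le m$ cells. Let $T_j$ be the sum in cell $j$, and let $T=\sum_j|T_j|$. With $\mu=m/k\ge1$, we have $\mathrm ET_j^2=\mu$ and $\mathrm ET_j^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathrm E|T_j|\ge\sqrt\mu/2$. Hence $\mathrm ET\ge\sqrt{km}/2$, while $\mathrm ET^2\le km$. The Paley–Zygmund inequality yields

$$\Pr\big[T\ge\sqrt{km}/4\big]\ge1/16. \tag{5}$$

### Proof of Theorem 1

Use the model of Sect. 3.2 with $k=\min\{m,\lfloor K\beta^2\rfloor\}$. Let $x$ be uniform and let $y$ be an independent uniform sign. Since $\pi_x$ is uniform on two points, $\kappa_Q\le\ln2$. Every choice of signs $s_x$ gives $\mathrm{KL}(Q\|P)=(1+k/\beta^2)/2\le K$.

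The prediction does not use $y$, so $r_D(Q)=1/2$. Choose $s_x$ to be a majority label among the examples with input $x$. By (4),

$$r_S(Q)=\frac12-\frac\gamma m\sum_is_{x_i}y_i=\frac12-\frac{\gamma T}m .$$

Now apply (5). ∎

### Proof of Theorem 2

Put $s=\max\{1,\lfloor\min\{\beta/40,\kappa,m\}\rfloor\}$ and $k=\lfloor\min\{K,m/s\}\rfloor$. Then

$$c\min\{m,K\min\{\beta,\kappa\}\}\le ks\le m .$$

Let $\pi_x$ be uniform on $\{-1,+1\}^s$, so that $\kappa_Q\le s\ln2\le\kappa$. Let $y=1$, and let $x=(b,j,\sigma)$ be uniform on $\{1,\dots,k\}\times\{1,\dots,s\}\times\{-1,+1\}$. Using orthonormal vectors $\mathbf e_0,\mathbf e_*,\mathbf e_{b,h}$, set

$$\phi(x,h)=\begin{cases}(\mathbf e_0+\mathbf e_{b,h})/\sqrt2,&h_j=\sigma,\\ (\mathbf e_0+\mathbf e_*)/\sqrt2,&h_j\ne\sigma.\end{cases}$$

For strings $h^1,\dots,h^k\in\{-1,+1\}^s$, let $u=\mathbf e_0+\sum_b\mathbf e_{b,h^b}$. Its divergence is $(1+k)/2\le K$.

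The score $u\cdot\phi(x,h)$ equals $\sqrt2$ if $h=h^b$ and $h^b_j=\sigma$, and equals $1/\sqrt2$ otherwise. We have $\Phi(1/\sqrt2)=0.2397\ldots$ and $\Phi(\sqrt2)=0.0786\ldots$. Each of $R,e,d$ thus drops by at least $1/20$ when the score rises from $1/\sqrt2$ to $\sqrt2$. Let $\eta\ge1/20$ be the drop of $\psi$.

The free energy takes one value $F_1$ when $h_j^b=\sigma$ and another value $F_0$ otherwise, with

$$F_0-F_1=\frac1\beta\ln\big(1-2^{-s}+2^{-s}e^{\beta\eta}\big).$$

If $s=1$, this is at least $\eta/2$ by the AM–GM inequality. If $s>1$, then $s\le\beta/40$, and it is at least $\eta-s/\beta$. In both cases $F_0-F_1\ge1/40$.

For every choice of strings, $F_D(Q)=(F_0+F_1)/2$. Choose $h^b_j$ to be a majority sign in the cell $(b,j)$. Then $F_D(Q)-F_S(Q)=(F_0-F_1)T/(2m)$, and (5) with $ks$ cells completes the proof. ∎

### Proof of Lemma 1

Fix $Q$ and $z$, and abbreviate $r=r_Q(z)$, $F=F_Q(z)$ and $\tau=\beta^2/n$. Let $\langle\cdot\rangle$ denote the average over $h\sim q_Q(\cdot\mid z)$. Let $\Gamma(h)$ and $\Delta(h)$ be the errors of the estimates of $\ell_Q$ and $\psi_Q$. These processes are centered and independent of each other, with $\mathrm E\Gamma^2\le\ell_Q/n$ and $\mathrm E\Delta^2\le\psi_Q/n$.

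*The risk.* Here $\tau\le1$. Put $V=-\beta(\Delta-\langle\Delta\rangle)$ and $\Lambda=e^V/\langle e^V\rangle$, so that $\hat r_n=\langle(\ell_Q+\Gamma)\Lambda\rangle$. Hoeffding's lemma gives $\mathrm Ee^{\lambda V(h)}\le e^{\lambda^2\tau/2}$ for all $\lambda$ and $h$. Consequently, uniformly in $h$,

$$\|V\|_2\le C\sqrt\tau,\qquad\|e^V\|_4\le C,\qquad\|e^V-1-V\|_4\le C\tau .$$

Since $\langle V\rangle=0$, the variable $\langle e^V\rangle-1=\langle e^V-1-V\rangle$ is nonnegative and has $L^4$ norm at most $C\tau$. Also $|\Lambda-e^V|\le e^V(\langle e^V\rangle-1)$. It follows that

$$\|\Lambda-1-V\|_2\le C\tau,\qquad\|\Lambda-1\|_2\le C\sqrt\tau .$$

The term $\langle\ell_QV+\Gamma\rangle$ has the form $\frac1n\sum_s\xi(g_s)$, with $\xi$ centered and not depending on $n$. The remainder is

$$\rho_n=\langle\ell_Q(\Lambda-1-V)\rangle+\langle\Gamma(\Lambda-1)\rangle .$$

The first summand has $L^2$ norm at most $C\tau r$. By independence, the second has mean zero and second moment at most $\langle\mathrm E\Gamma^2\,\mathrm E(\Lambda-1)^2\rangle\le C\tau r/n$. Both claims follow, because $\tau$ and $1/n$ are at most $\alpha/n$.

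*The free energy.* Here $n\ge\beta$, so $\tau\le\beta$. Put $U=\ln\langle e^{-\beta\Delta}\rangle$, so that $\hat F_n-F=-U/\beta$. Take $\langle\Delta\rangle$ as the linear term. Then $\rho_n=-Y/\beta$, where $Y=U+\beta\langle\Delta\rangle\ge0$ by Jensen's inequality. It suffices to prove

$$\mathrm EY\le\tau F,\qquad \mathrm EY^2\le C\tau^2F .$$

From $e^t\le1+t+t^2$ for $|t|\le1$ we obtain

$$\mathrm Ee^{\lambda\Delta(h)}\le\exp\big(\lambda^2\psi_Q(z,h)/n\big),\qquad|\lambda|\le n. \tag{6}$$

By (2) and (3), $\langle e^{\beta\psi_Q}\rangle=e^{\beta F}$ and $\langle\psi_Q\rangle\le F$. Since $\tau\le\beta$, inequality (6) and Jensen's inequality give $\mathrm Ee^U\le\langle e^{\tau\psi_Q}\rangle\le e^{\tau F}$. Thus $0\le\mathrm EY=\mathrm EU\le\tau F$.

For the second moment, suppose first that $\tau\le1/16$, and put $X=\sqrt n\,\Delta$. Using $\ln t\le t-1$,

$$Y\le\langle e^{-\beta\Delta}-1+\beta\Delta\rangle\le\tau\langle X^2e^{|X|/4}\rangle .$$

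Hence $Y^2\le\tau^2\langle X^4e^{|X|/2}\rangle\le C\tau^2\langle\cosh X-1\rangle$. By (6), $\mathrm E\cosh X-1\le e^{\psi_Q}-1\le2\psi_Q$. So $\mathrm EY^2\le C\tau^2F$.

Suppose next that $\tau>1/16$. We have $0\le Y\le U_++\beta|\langle\Delta\rangle|$ and $\beta^2\mathrm E\langle\Delta\rangle^2\le\tau F$.

- If $\tau F\le1$, then $\mathrm EU_+^2\le2\mathrm E(e^U-1-U)\le2(e^{\tau F}-1)\le4\tau F$.
- If $\tau F>1$, then $\Pr[U>\tau F+t]\le e^{-t}$ gives $\mathrm EU_+^2\le2\tau^2F^2+4\le6\tau^2F$.

Since $\tau\le16\tau^2$, we again have $\mathrm EY^2\le C\tau^2F$. ∎

### Proof of Theorem 3

Put $n_k=2^k\lceil\alpha\rceil$ and $X_0=\hat A_{n_0}$. For $k\ge1$ let

$$X_k=\hat A_{n_k}-\tfrac12\big(\hat A'_{n_{k-1}}+\hat A''_{n_{k-1}}\big),$$

where the primed estimates use the two halves of the batch. Each $X_k$ is a function of $z$ and of $4n_k$ classifiers. Its definition does not involve $Q$, and $|X_k|\le1$.

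Let $\mathrm E_Q$ denote expectation over the classifiers. For $k\ge1$ the constant and linear terms of Lemma 1 cancel in $X_k$. For $k=0$ we have $X_0^2\le X_0$. Lemma 1 and telescoping therefore give, for all $z$, $k$ and $L$,

$$\mathrm E_QX_k^2\le C4^{-k}A_Q(z),\qquad\Big|A_Q(z)-\sum_{k=0}^L\mathrm E_QX_k\Big|\le C2^{-L}A_Q(z). \tag{7}$$

Write $\mathrm E_D$ and $\mathrm E_S$ for the population and sample means. Fix $\lambda\in(0,1]$. For fixed classifiers, the inequality $e^{-t}\le1-t+t^2$ on $[-1,1]$ shows that

$$\exp\big\{m\lambda(\mathrm E_D-\mathrm E_S)X_k-m\lambda^2\mathrm E_DX_k^2\big\}$$

has expectation at most one over $S$. Integrate over $P^{\otimes4n_k}$ and apply the Markov and Donsker–Varadhan inequalities. With probability at least $1-\delta'$, for all $Q$,

$$(\mathrm E_D-\mathrm E_S)\mathrm E_QX_k\le\lambda\,\mathrm E_D\mathrm E_QX_k^2+\frac{4n_k\mathrm{KL}(Q\|P)+\ln(1/\delta')}{\lambda m}. \tag{8}$$

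Take $\delta'=\delta/(m+1)^2$. With probability at least $1-\delta$, inequality (8) holds with $\lambda=\min\{1,2^{3k/2-L}\}$ for all integers $0\le k\le L\le m$.

On this event fix $Q$, and put $\varepsilon=\frac1m\big(\alpha\,\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta\big)$. The theorem is immediate if $A_D\le\varepsilon$ or $A_D\le A_S$. Otherwise choose an integer $L\ge0$ with $2^L\le\sqrt{A_D/\varepsilon}<2^{L+1}$. Then $4^L\le m/\ln2$, so $L\le m$.

By (7), the right side of (8) is at most

$$C\big(A_D2^{-L-k/2}+\varepsilon2^k+\varepsilon2^{L-k/2}\big).$$

Sum over $k\le L$ and add the truncation error from (7), which is at most $C2^{-L}(A_D+A_S)$. Since $A_S\le A_D$,

$$A_D-A_S\le C\big(A_D2^{-L}+\varepsilon2^L\big)\le C\sqrt{A_D\,\varepsilon}. \qquad ∎$$

### Proof of Corollary 1

Averaging $R=e+d/2$ over $q_Q$ gives $r^R=r^e+r^d/2$, and $r^d$ needs no label. Apply Theorem 3, with $\delta/2$ in place of $\delta$, to $r^e$ on $S_l$ and to $r^d$ on $S$. In each bound use $\sqrt{2A_D\varepsilon}\le A_D/(2\lambda)+\lambda\varepsilon$ and rearrange. ∎

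### Proof of Lemma 2

Given $\sigma$, draw $i$ uniformly from $\{1,\dots,m\}$ and then $h\sim q_{Q_\sigma}(\cdot\mid z_i)$. Put $\omega=(i,h)$. Comparing with the law under which $h\sim\pi_{x_i}$ gives $I(\omega;\sigma)\le\bar\kappa$. Write $v_\sigma(\omega)=\psi_{Q_\sigma}(z_i,h)$ and $\mathbf F_\sigma=(F_{Q_\sigma}(z_i))_{i\le m}$. All auxiliary variables below are generated independently of $\omega$ given $\sigma$.

*Step 1: information shared by two batches.* A batch of size $n$ from $Q$ consists of $n$ independent pairs with law $Q^{\otimes2}$. Let $B,B'$ be batches of size $n$ from $Q_\sigma$, independent given $\sigma$. Put $H(n)=I(\sigma;B)$ and $J(n)=I(B;B')$. Then $H(1)\le2K$, and the chain rule gives $J(n)=2H(n)-H(2n)$. Hence

$$\frac{J(n)}{2n}=\frac{H(n)}n-\frac{H(2n)}{2n}.$$

These nonnegative terms telescope over powers of two, so

$$\sum_{j\ge1}4^{-j}J(4^j)\le4K. \tag{9}$$

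*Step 2: observations that carry little information.* Let $U_0$ be constant. Given $U_{j-1}$, proceed as follows.

- Draw a fresh batch $B_j$ of size $4^j$ from $Q_\sigma$.
- Draw $\sigma^{(j)}$ afresh from the conditional law of $\sigma$ given $(U_{j-1},B_j)$.
- Draw a fresh batch $B_j'$ of size $4^j$ from $Q_{\sigma^{(j)}}$, and set $U_j=(U_{j-1},B'_j)$.

Put $I_j=I(\sigma;U_j)$. Given $U_{j-1}$, the sequence $\sigma\to B_j\to B_j'$ is a Markov chain. Moreover, $(U_{j-1},B_j,B_j')$ has the same law as $(U_{j-1},B,B')$, where $B,B'$ are two fresh batches of size $4^j$ from $Q_\sigma$. Therefore

$$I_j-I_{j-1}\le I(B;B'\mid U_{j-1})\le I(B;B')+I(B,B';U_{j-1})\le J(4^j)+I_{j-1}.$$

Multiply by $4^{-j}$, sum, and use (9). For every $L$ this gives

$$\sum_{j=1}^L4^{-j}I_j\le8K. \tag{10}$$

*Step 3: accuracy at the selected hidden value.* Call a random variable $X$ *$s$-small given $U$* if $\mathrm E[e^{X^2/s^2}\mid U]\le2$. By convexity, the sum of an $s$-small and an $s'$-small variable is $(s+s')$-small. By Hoeffding's lemma, a centered mean of $n$ independent $[0,1]$-valued variables is $n^{-1/2}$-small.

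Let $\hat v_j$ be the estimate of $\psi$ computed from $B'_j$, and let $\tilde v_j$ be the one computed from $B_j$. At any fixed argument,

$$v_\sigma-\hat v_j=(v_\sigma-\tilde v_j)+(\tilde v_j-v_{\sigma^{(j)}})+(v_{\sigma^{(j)}}-\hat v_j).$$

Each summand is $2^{-j}$-small given $U_{j-1}$. For the middle one, this is because $(\sigma^{(j)},B_j)$ and $(\sigma,B_j)$ have the same law given $U_{j-1}$. Thus $v_\sigma-\hat v_j$ is $3\cdot2^{-j}$-small given $U_{j-1}$, and so also given any earlier $U_k$.

Suppose a random function $X$ is determined by $(Z,U)$ and is $s$-small given $U$ at each fixed argument. The Donsker–Varadhan inequality, applied conditionally on $U$, gives

$$\mathrm EX(\omega)^2\le s^2\big(\ln2+I(\omega;Z\mid U)\big). \tag{11}$$

Put $\iota_j=I(\omega;U_j\mid U_{j-1})$. The chain rule and data processing give $\sum_j\iota_j\le\bar\kappa$. Applying (11) with $U=U_{k-1}$ and $Z=U_{k+1}$ yields

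$$\|\hat v_{k+1}(\omega)-\hat v_k(\omega)\|_2\le5\cdot2^{-k}b_k,\qquad b_k=\sqrt{1+\iota_k+\iota_{k+1}} .$$

Applying it with $U=U_0$ and $Z=(\sigma,U_k)$ yields $\|v_\sigma(\omega)-\hat v_k(\omega)\|_2\le3\cdot2^{-k}\sqrt{1+\bar\kappa}$, which tends to zero. Hence, for $j\ge1$,

$$\|v_\sigma(\omega)-\hat v_j(\omega)\|_2\le5\sum_{k\ge j}2^{-k}b_k. \tag{12}$$

*Step 4: accuracy of the free energy.* Put $M_j=\mathrm E[\mathbf F_\sigma\mid U_j]$ and $\epsilon_j^2=\frac1m\mathrm E\|\mathbf F_\sigma-M_j\|^2$. Clearly $\epsilon_0\le1$.

For $j\ge1$, draw $\sigma'$ afresh from the law of $\sigma$ given $U_j$. The pair $(\sigma',U_j)$ has the law of $(\sigma,U_j)$, and $I(\omega;\sigma',U_j\mid U_{j-1})=\iota_j$. So (11) gives

$$\|v_{\sigma'}(\omega)-\hat v_j(\omega)\|_2\le3\cdot2^{-j}b_j. \tag{13}$$

Inserting $q_Q$ into the minimum that defines $F_{Q'}$ shows that $F_{Q'}-F_Q\le\int(\psi_{Q'}-\psi_Q)\,dq_Q$. Together with the same inequality for $Q$ and $Q'$ exchanged, this implies

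$$(F_Q-F_{Q'})^2\le\int(\psi_Q-\psi_{Q'})^2\,d(q_Q+q_{Q'}).$$

Since $\sigma$ and $\sigma'$ are independent and identically distributed given $U_j$,

$$\epsilon_j^2=\frac1{2m}\mathrm E\|\mathbf F_\sigma-\mathbf F_{\sigma'}\|^2\le\mathrm E\big(v_\sigma(\omega)-v_{\sigma'}(\omega)\big)^2 .$$

By (12), (13) and the Cauchy–Schwarz inequality, $4^j\epsilon_j^2\le C\sum_{k\ge j}2^{j-k}b_k^2$. Summing gives, for $L\ge1$,

$$\sum_{j=0}^L4^j\epsilon_j^2\le C(L+\bar\kappa). \tag{14}$$

*Step 5: chaining.* Since $\mathrm Ee^{a\cdot\sigma}\le e^{\|a\|^2/2}$, the Donsker–Varadhan inequality with $a=\mathrm E[\sigma\mid U_j]$ gives $\mathrm E\|\mathrm E[\sigma\mid U_j]\|^2\le2I_j$. Also $\mathrm E\|M_j-M_{j-1}\|^2\le m\epsilon_{j-1}^2$, and $M_0$ is constant. Therefore

$$\begin{aligned}\mathrm E\,\sigma\cdot\mathbf F_\sigma&=\sum_{j=1}^L\mathrm E\big[\mathrm E[\sigma\mid U_j]\cdot(M_j-M_{j-1})\big]+\mathrm E\,\sigma\cdot(\mathbf F_\sigma-M_L)\\&\le\sum_{j=1}^L\sqrt{2mI_j}\,\epsilon_{j-1}+m\epsilon_L .\end{aligned}$$

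Let $L$ be the least positive integer with $4^L\ge m$. By (10), (14) and the Cauchy–Schwarz inequality, the right side is at most $C\sqrt{mK(L+\bar\kappa)}$. Finally, $L\le C\ln(m+1)$. ∎

### Proof of Theorem 4

Fix $K\ge1$ and $a>0$. Let $G_Q$ be the free energy (3) with $1/\beta$ replaced by $1/\beta+a$, and let $\kappa'_Q$ be the divergence of its minimizer. Inserting each minimizer into the other minimization gives

$$F_Q\le G_Q-a\kappa'_Q,\qquad G_Q\le F_Q+a\kappa_Q .$$

Hence $\kappa'_Q\le\kappa_Q$ and $G_Q+a\kappa'_Q\le F_Q+2a\kappa_Q$. For all $Q$ with $\mathrm{KL}(Q\|P)\le K$, it follows that

$$F_D-F_S-2a\kappa_S\le\Psi:=\sup_{\mathrm{KL}(Q\|P)\le K}\big[G_D-G_S-a(\kappa'_D+\kappa'_S)\big].$$

Introduce an independent second sample and swap corresponding examples at random. The penalty is unchanged by the swaps, so

$$\mathrm E\Psi\le2\,\mathrm E\sup_{\mathrm{KL}(Q\|P)\le K}\frac1m\sum_i\big(\sigma_iG_Q(z_i)-a\kappa'_Q(z_i)\big).$$

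Condition on $S$, choose a near-maximizer for each $\sigma$, and apply Lemma 2 to $G$. This gives

$$\mathrm E\Psi\le2\sup_{t\ge0}\Big[C\sqrt{\frac{K(t+\ln(m+1))}m}-at\Big]\le C\sqrt{\frac{K\ln(m+1)}m}+\frac{CK}{am}.$$

Since $0\le a\kappa'_Q\le G_Q\le1$, changing one example changes $\Psi$ by at most $2/m$. Apply McDiarmid's inequality with a union bound over $K,1/a\in\{1,\dots,m\}$. With probability at least $1-\delta$, for all these pairs and all $Q$ with $\mathrm{KL}(Q\|P)\le K$,

$$F_D-F_S\le2a\kappa_S+\frac{CK}{am}+C\sqrt{\frac{K\ln(m+1)+\ln(1/\delta)}m}.$$

Given $Q$, let $K=1+\lfloor\mathrm{KL}(Q\|P)\rfloor$. If $K>m$ or $1+\kappa_S>m$, the theorem holds because $F_D\le1$. Otherwise take $1/a=\lceil\sqrt{m(1+\kappa_S)/K}\,\rceil\le m$. The first two terms are then at most $C\sqrt{K(1+\kappa_S)/m}$, which gives the claim. ∎
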